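# The Saddle-Point Accountant without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle-point accountant estimates a privacy curve from a few cumulants of the exponentially tilted privacy loss. Its known guarantees come from central limit theorems and require independent steps. We show that for Gaussian noise, convexity can replace independence. Whenever a Gaussian mixture is tested against a Gaussian, the ratio of the true curve to the saddle-point estimate lies between $e^{-19\theta}$ and $\sqrt{1+\theta}$, where $\theta$ is computed from the same cumulants as the estimate. The bound holds for every $\varepsilon\ge0$, every dimension, and every sampling scheme and noise correlation. We find the sharp range of this ratio in the tail. We also construct a convergent version of the saddle-point series with a certified error. Under sub-Gaussian moment growth, $\Theta(\eta^{-2})$ cumulants are necessary and sufficient for relative error $\eta$, however small $\delta$ is.

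## 1 Introduction

Training a model with differential privacy (DP) involves releasing many noisy gradients. A privacy accountant determines the guarantee of the whole release. Recall that a mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$ for all neighboring datasets $D,D'$ and all events $E$.

Accountants work with a dominating pair $(P,Q)$ [2] and its privacy loss $L=\log\frac{dP}{dQ}(X)$, $X\sim P$. The privacy curve and the cumulant generating function (CGF) are
$$\delta(\varepsilon)=\mathbb E\big[(1-e^{\varepsilon-L})^+\big],\qquad K(t)=\log\mathbb E\,e^{tL}.$$
When each step uses fresh noise and a fresh sample, $L$ is a sum of independent variables. Accountants based on convolution [3, 4] or Edgeworth expansions [5] rely on this. Correlated noise and random allocation of examples to batches destroy this structure, and are handled by Monte Carlo estimation [6] or by Rényi upper bounds [7].

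Alghamdi et al. [1] introduced the saddle-point accountant (SPA). Given a tilt $t>0$, it estimates $\delta(\varepsilon)$ by
$$\delta_{\rm SP}(\varepsilon)=e^{K(t)-t\varepsilon}\;\mathbb E\,q\Big(K'(t)-\varepsilon+\sqrt{K''(t)}\,Z\Big),\qquad q(v)=e^{-tv}(1-e^{-v})^+, \tag{1}$$
where $Z\sim\mathcal N(0,1)$. This is their SP-CLT estimate. They bound its error with the Berry–Esseen theorem and derive a formal series of higher-order corrections.

Formula (1) does not refer to independent steps. It uses three numbers, and so it raises a basic question: *when do the cumulants at one tilt determine the privacy curve?* For arbitrary mechanisms no fixed number of cumulants does (Remark 1). We show that for Gaussian noise they do, and that they also certify the accuracy of the answer. Define the *excess variance*
$$\boxed{\ \theta=\frac{(t+1)^2K''(t)}{2\big((t+1)K'(t)-K(t)\big)}-1.\ } \tag{2}$$
Our main result is that, at the saddle point specified in Section 3.3,
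$$\boxed{\ e^{-19\theta}\ \le\ \frac{\delta(\varepsilon)}{\delta_{\rm SP}(\varepsilon)}\ \le\ \sqrt{1+\theta}\qquad\text{for all }\varepsilon\ge0.\ } \tag{3}$$

The results have three main features.

1. **Two-sided guarantees without independence.** Inequality (3) is not asymptotic and has no additive error. It applies to subsampled DP-SGD, random allocation and correlated noise alike. Its upper half is a short comparison argument. Its lower half, a converse to the moments accountant, rests on a new stability inequality for convex functions of Gaussian variables.

2. **The exact worst case.** In the tail, the ratio in (3) has an explicit sharp range, which is $1\pm\theta/2$ to first order (Theorem 7). When $\theta$ is bounded, an ordinary central limit theorem for the tilted loss already forces the ratio to tend to $1$.

3. **Arbitrary accuracy at the optimal rate.** With $r$ cumulants, a modified saddle-point series has certified relative error $O(r^{-1/2})$ when $\theta$ is bounded and the moments grow at a sub-Gaussian rate. The constant does not depend on $\delta$ or on the number of steps. No function of $r$ cumulants has a better rate (Theorems 8 and 9).

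Section 2 gives the setup and reviews earlier work. Section 3 develops the tools, and Section 4 states the error bounds. Section 5 bounds $\theta$ for DP-SGD. The longer proofs are in the appendices.

## 2 Setup and Related Work

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $H=-\log\bar\Phi$. The hazard rate $H'$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $0<H''<1$. We write $\mathcal E,\mathcal E'$ for standard exponential variables, independent of everything else. The hockey-stick divergence is $\mathsf E_{e^\varepsilon}(P\|Q)=\sup_E\,[P(E)-e^\varepsilon Q(E)]=\delta(\varepsilon)$.

**Gaussian noise.** We study the following class.

**Definition 1.** A pair $(P,Q)$ is a *convex Gaussian pair* if $Q=\mathcal N(0,I_d)$ and $F=\log\frac{dP}{dQ}$ is convex, Lipschitz and nonconstant.

If $P$ is the law of $\Theta+\mathcal N(0,I_d)$ for a bounded random vector $\Theta\not\equiv0$, then $F(x)=\log\mathbb E\,e^{\langle\Theta,x\rangle-|\Theta|^2/2}$ has these properties. Such pairs dominate the removal of an example in DP-SGD with Poisson sampling or random allocation, and in matrix mechanisms with a nonnegative strategy matrix [2, 6, 7]. The class is closed under products, and hence under composition.

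Ehrhard's inequality [8] reduces the class to one dimension. Call $f:\mathbb R\to\mathbb R$ *admissible* if it is convex, nondecreasing, Lipschitz and nonconstant, and $\mathbb Ee^{f(Z)}=1$.

**Lemma 1** ([8]; see [9, Lemma 3.1 and Theorem 4.3])**.** *For a convex Gaussian pair, the law of $F$ under $Q$ is that of $\psi(Z)$ for an admissible $\psi$.*

Here $\psi$ is the quantile function of $F$ composed with $\Phi$. The cited results give its convexity, and Gaussian isoperimetry shows that it is Lipschitz. Consequently
$$\delta(\varepsilon)=\mathbb E(e^{\psi(Z)}-e^\varepsilon)^+,\qquad K(t)=\log\mathbb Ee^{(t+1)\psi(Z)}.$$

**The two directions.** A DP guarantee also needs $\mathsf E_{e^\varepsilon}(Q\|P)$. The next lemma lets us ignore it. Part (a) is the one-dimensional form of Caffarelli's contraction principle [10]. For Poisson sampling, part (b) is the statement of [11, Conjecture 12].

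**Lemma 2.** *(a) If $f$ is admissible and $T(z)=\Phi^{-1}\big(\int_{-\infty}^ze^f\phi\big)$, then $0<T'\le1$.*

*(b) Every convex Gaussian pair satisfies $\mathsf E_{e^\varepsilon}(Q\|P)\le\mathsf E_{e^\varepsilon}(P\|Q)$ for $\varepsilon\ge0$.*

*Proof.* See Appendix A. ∎

**Moments and sharp asymptotics.** The moments accountant [12] bounds $\delta$ from above using $K$. The optimal black-box conversions of this kind are known [13, 14]. They are one-sided and do not indicate how loose they are on a given mechanism. Sharp tail asymptotics go back to Bahadur and Rao [15] for independent sums. General extensions to dependent variables, such as [16], assume control of the moment generating function off the real axis. We make no such assumption.

**Convex functions of Gaussian vectors.** Paouris and Valettas [17] used Ehrhard's inequality to bound lower tails, and Valettas [18] bounded upper tails from below up to constants in the exponent. The closest results to ours are those of Chen [19] and of Fernández-Unzueta, Melbourne and Palafox-Castillo [9]. Chen proved that $\beta^{-1}\log\mathbb E_Qe^{\beta F}$ is convex in $\beta$, which in our notation says $\theta\ge0$. The authors of [9] showed that the convexity is strict unless $F$ is affine. Proposition 4 below is a quantitative form of this rigidity that uses a single value of $\beta$. We borrow the stochastic control argument of [19] and the line-crossing method of [9].

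## 3 Methodology

Fix $t>0$. We drop the argument $t$ from $K,K',K''$ and put
$$\alpha=t+1,\quad \tau=\frac t\alpha,\quad I=\alpha K'-K,\quad V=\alpha^2K'',\quad w=\sqrt{2I},\quad s=\frac w\alpha .$$
Then $1+\theta=V/w^2=K''/s^2$ and $\tau w=ts$.

### 3.1 Exponential Tilting and Regularity

The function $f=\alpha\psi-K$ is admissible. Let $X$ have density $p=e^f\phi$, and let $\tilde L$ be the exponential tilting of $L$ with parameter $t$. Then $f(X)$ has the law of $\alpha\tilde L-K$, so
$$I=\mathbb Ef(X)>0,\qquad V=\operatorname{Var}f(X).$$
These formulas define $I,V,w,\theta$ for every admissible $f$. The variable $f(X)-\mathcal E$ has density
$$g(y)=e^y\,\mathbb P[f(Z)>y].$$
Since $\delta(\varepsilon)=\int_\varepsilon^\infty e^u\,\mathbb P[\psi(Z)>u]\,du$, a change of variables gives
$$\delta(\varepsilon)=\frac{e^{K-t\varepsilon}}t\,\mathbb E\,g(y_0+\mathcal E/\tau),\qquad y_0=\alpha\varepsilon-K. \tag{4}$$
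Accounting is therefore a local question about $g$, whose spread is about $\sqrt V$. Cumulants cannot detect spikes in a density. Convexity rules such spikes out.

**Lemma 3.** *Let $f$ be admissible and $y>0$. Let $z$ solve $f(z)=y$, and let $k$ be a subgradient of $f$ at $z$. Then $z>0$ and*
$$(k-z)^2\le z^2-2y,\qquad g(y)\le(4\pi y)^{-1/2}.$$
*Moreover, $g$ is locally Lipschitz on $(0,\infty)$, with $|g'(y)|\le1/y$ almost everywhere.*

*Proof.* Jensen's inequality gives $f(0)\le\mathbb Ef(Z)\le0$. Hence $z>0$ and $k\ge y/z$. The tangent line $\ell(u)=y+k(u-z)$ lies below $f$, so
$$A:=\mathbb Ee^{\ell(Z)}=e^{y-kz+k^2/2}\le1.$$
This is the first claim. It implies $z\ge\sqrt{2y}$, so $g(y)=e^y\bar\Phi(z)\le e^y\phi(z)/z\le(4\pi y)^{-1/2}$.

The map $y\mapsto z$ is concave. Thus $g$ is locally Lipschitz, and $g'(y)=e^y(\bar\Phi(z)-\phi(z)/k)$ almost everywhere.

If $z>2\sqrt y$, each of the two terms is at most $e^y\phi(z)z/y\le ze^{-z^2/4}/(\sqrt{2\pi}\,y)\le1/y$.

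If $z\le2\sqrt y$, then $k^2\ge y/4$. The number $g'(y)$ is also the derivative at $y$ of $u\mapsto e^u\mathbb P[\ell(Z)>u]$. That function is $A$ times the density of $N-\mathcal E$, where $N$ is normal with variance $k^2$. Hence $|g'(y)|\le1/(k^2\sqrt{2\pi e})\le1/y$. ∎

### 3.2 A Stability Inequality

A lower bound on $\delta$ requires a line below $f$ whose position is known. The mean and variance of $X$ provide one. They are not functions of the cumulants, but part (c) below controls them by the cumulants.

**Proposition 4.** *Let $f$ be admissible, and put $m=\mathbb EX$ and $\kappa=\operatorname{Var}X-1$. Then $m>0$, $\kappa\ge0$, and*

*(a) $f(z)\ge I-\kappa+m(z-m)$ for all $z$;*

*(b) $m^2\le w^2\le m^2+\kappa$ and $\kappa\le w^2+\sqrt2\,w$;*

*(c) $\kappa\le4\theta\,m^2/w^2$.*

*Proof.* See Appendix B. ∎

### 3.3 The Saddle Point

Define $x$ by $H'(x)=ts$, and put $\gamma=ts-x$. Conditioned on $Z>x$, the variable $Z-x$ has mean $\gamma$ and variance $1-ts\gamma$. Hence $0<\gamma<1/(ts)$. We call $t$ a *saddle point* for $\varepsilon$ if
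$$K'(t)=\varepsilon+s\gamma. \tag{5}$$
The correction $s\gamma\in(0,1/t)$ replaces the term $1/t+1/(t+1)$ of [1]. The two choices are equivalent in the tail (Theorem 7), but ours gives a clean bound for all $\varepsilon$.

A saddle point always exists. Indeed, $K'-s\gamma$ is continuous in $t$. It tends to $-\infty$ as $t\to0$, because $s$ has a positive limit and $\gamma\to\infty$. It tends to $+\infty$ as $t\to\infty$, because $L$ is unbounded above.

## 4 Error Bound Analysis

### 4.1 Error Bounds from Three Cumulants

**Theorem 5.** *For every convex Gaussian pair, every $\varepsilon\ge0$, and every saddle point $t$ for $\varepsilon$,*
$$e^{-19\theta}\,\delta_{\rm SP}(\varepsilon)\le\delta(\varepsilon)\le\sqrt{1+\theta}\;\delta_{\rm SP}(\varepsilon).$$
*The constant $19$ can be replaced by $6.5+7/w+2/w^2$, which is always smaller.*

*Proof.* See Appendix C. ∎

The same tools give a reverse Chernoff bound that may be useful outside DP. Its form resembles the bounds of Zubkov and Serov [20] for the binomial law.

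**Corollary 6.** *Let $F$ be a nonconstant convex Lipschitz function of a standard Gaussian vector, with CGF $\Lambda$. For $\alpha>0$, put $w^2=2(\alpha\Lambda'(\alpha)-\Lambda(\alpha))$ and $\theta=\alpha^2\Lambda''(\alpha)/w^2-1$. Then*
$$\bar\Phi(w+4\theta/w)\le\mathbb P[F>\Lambda'(\alpha)]\le\bar\Phi(w).$$

*Proof.* By Lemma 1, $\alpha F-\Lambda(\alpha)$ has the law of $f(Z)$ for an admissible $f$. The probability equals $\bar\Phi(z)$, where $f(z)=I$. Lemma 3 gives $z\ge w$. Proposition 4 gives $z\le m+\kappa/m\le w+4\theta/w$. ∎

### 4.2 The Exact Worst Case in the Tail

For $\theta\ge0$, let $a\ge0$ solve $a^2+a\phi(a)/\Phi(a)=\theta$, and define
$$\Gamma(\theta)=\frac{e^{-a^2/2}}{2\Phi(a)}.$$

**Theorem 7.** *Take any sequence of convex Gaussian pairs, values $\varepsilon$ and tilts $t$ such that $|K'-\varepsilon|\le2/t$, $ts\to\infty$ and $\theta\to\theta_*<\infty$.*

*(a) Every limit point of $\delta(\varepsilon)/\delta_{\rm SP}(\varepsilon)$ lies in $\big[\sqrt{1+\theta_*}\,\Gamma(\theta_*),\ \sqrt{1+\theta_*}\big]$. For every $\theta_*$, both endpoints are attained by such sequences.*

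*(b) If $(\tilde L-K')/\sqrt{K''}$ converges in law to $\mathcal N(0,1)$, then $\delta(\varepsilon)/\delta_{\rm SP}(\varepsilon)\to1$.*

*Proof.* See Appendix D. ∎

The hypothesis on $t$ covers both (5) and the saddle point of [1]. In this regime $\delta_{\rm SP}\sim e^{K-t\varepsilon}/(t\alpha\sqrt{2\pi K''})$, so the theorem also applies to the leading steepest-descent estimate of [1].

As $\theta\to0$ we have $\Gamma(\theta)=1-\theta+O(\theta^2)$. The possible values of $\delta$ are then $\delta_{\rm SP}(1\pm\theta/2)$ to first order, so the SPA estimate is their midpoint. As $\theta\to\infty$ we have $\Gamma(\theta)\sim\frac12e^{-\theta/2}$. Thus the upper bound in Theorem 5 is optimal, and the lower bound must be exponential in $\theta$.

### 4.3 A Convergent Saddle-Point Series

Let $r\ge2$ be even. The central moments $\mu_j=\mathbb E(\tilde L-K')^j$, $j\le r$, are polynomials in $K'',\dots,K^{(r)}$. Put
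$$\nu_r=\mu_r^{1/r}/\sqrt{K''},\qquad b=6\mu_r^{1/r}/r.$$
Let $\chi$ be the Parzen window: $\chi(\omega)=1-6\omega^2+6|\omega|^3$ for $|\omega|\le\frac12$, $\chi(\omega)=2(1-|\omega|)^3$ for $\frac12\le|\omega|\le1$, and $\chi=0$ elsewhere. We keep a short piece of the contour integral of [1] and expand its integrand in moments:
$$\delta^{[r]}(\varepsilon)=\frac{e^{K-t\varepsilon}}{2\pi}\int_{-1/b}^{1/b}\frac{\chi(b\omega)\,e^{i\omega(K'-\varepsilon)}}{(t+i\omega)(t+1+i\omega)}\sum_{j<r}\frac{(i\omega)^j\mu_j}{j!}\,d\omega. \tag{6}$$

**Theorem 8.** *For every convex Gaussian pair and all $t>0$ and $\varepsilon$ with $y_0=\alpha\varepsilon-K\ge1$,*
$$|\delta^{[r]}(\varepsilon)-\delta(\varepsilon)|\le\frac{e^{K-t\varepsilon}}t\left(\frac{15\alpha b}{y_0}+\frac{2^{-r}}{\alpha br}\right). \tag{7}$$
*If $t$ is a saddle point for $\varepsilon\ge0$ and $ts\ge2$, then $y_0\ge1$ and, with an absolute constant $C$,*
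$$\left|\frac{\delta^{[r]}(\varepsilon)}{\delta(\varepsilon)}-1\right|\le Ce^{19\theta}\,\frac{\nu_r}r. \tag{8}$$

*Proof.* See Appendix E. ∎

For the Gaussian mechanism, $ts\ge2$ holds once $\varepsilon$ is $1.6$ standard deviations above $\mathbb EL$. Since $F$ is Lipschitz, $\tilde L$ is sub-Gaussian. Hence $\nu_r=O(\sqrt r)$ and $\delta^{[r]}\to\delta$. For an $n$-fold composition at a given $t$, neither $\theta$ nor the constant in $\nu_r=O(\sqrt r)$ depends on $n$. The resulting rate cannot be improved.

**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. For every even $r\ge2$ and every $\delta_0>0$, there are two convex Gaussian pairs and an $\varepsilon>0$ such that:*

- *both pairs have the same $K,K',\dots,K^{(r)}$ at $t=1$, which is a saddle point for $\varepsilon$;*
- *$ts\ge2$, $\theta\le C$ and $\nu_r\le C\sqrt r$;*
- *their values of $\delta(\varepsilon)$ are below $\delta_0$ and have ratio at least $1+c/\sqrt r$.*

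*Proof.* See Appendix F. ∎

**Remark 1.** Without convexity, the number of cumulants must grow as $\delta\to0$. Take a Gaussian mechanism and $t=1$. By the Richter–Tchakaloff theorem, some law with at most $r+3$ atoms gives the same integrals of $1,u,\dots,u^r,e^{-u},e^{-2u}$ as the law of $\tilde L$. It is the tilted loss of a pair with the same $K,\dots,K^{(r)}$. By Chebyshev's inequality, it has an atom $u_0$ within $2\sqrt{K''}$ of $K'$ with mass at least $3/(4r+12)$. At $\varepsilon=u_0-1$, its curve is $\Omega(e^{K-\varepsilon}/r)$, while the Gaussian curve is $O(e^{K-\varepsilon}/\sqrt{K''})$. The ratio is unbounded as $K''\to\infty$, although $\theta=0$ for both.

## 5 Applications to DP-SGD

To use Theorem 5, one solves (5), evaluates (1) and (2), and reports the interval (3). By Lemma 2, its upper end is a DP guarantee in both directions. For an $n$-fold composition the cost does not depend on $n$. The following bounds show in advance that the interval is narrow.

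**Proposition 10.** *Fix a tilt $t$, and let $\alpha=t+1$.*

*(a) (Composition.) The excess variance of a product of pairs is a weighted average of the excess variances of its factors.*

*(b) (Poisson sampling.) Fix $\sigma>0$ and $c_0<2$. For all small enough sampling rates $\lambda$ and all $\alpha\le c_0\sigma^2\log(1/\lambda)$, any number of subsampled Gaussian steps with noise multiplier $\sigma$ has $\theta\le C(\sigma,c_0)\,\alpha\lambda$.*

*(c) (Correlated noise.) Let $P$ be the law of $AS+\mathcal N(0,I_d)$, where $S$ has independent coordinates in $[0,1]$ and $AS\not\equiv0$. If the operator norm satisfies $\alpha\|A\|^2\le2$, then $\theta\le\frac32\alpha\|A\|^2$.*

*Proof.* See Appendix G. ∎

In (c), $A$ is the strategy matrix divided by the noise multiplier, and $S$ records the steps in which an example is sampled. The privacy loss is in general not a sum of independent terms. Nevertheless, the SPA has relative error $O(\alpha\|A\|^2)$, with no further dependence on the sampling rates, the number of steps or $\delta$.

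## 6 Conclusion

For Gaussian noise, the cumulants at the saddle point determine the privacy curve, and one ratio of them controls the error. This holds under arbitrary dependence, and higher cumulants give arbitrary accuracy at an optimal rate.

The results have some limits. As in [1], we take the cumulants as given. They add under composition, but computing them for general correlated noise is a separate problem. The constants in Theorem 8 are large, and we have not evaluated (6) numerically. Sharpness is proved within the class of convex Gaussian pairs, which is larger than the class of Gaussian mixtures. Pairs in which both measures are mixtures, as under replacement of an example, are not covered.

## Appendix A. Proof of Lemma 2

(a) Fix $z$. Put $p=e^f\phi$, $v=z-f'(z+)$ and $A=p(z)/\phi(v)$. Convexity gives $p(z+u)\ge A\phi(v+u)$ for all $u$. Integrating over $u<0$ and over $u>0$ yields
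$$\Phi(T(z))\ge A\Phi(v),\qquad\bar\Phi(T(z))\ge A\bar\Phi(v).$$
So $A\le1$, and $\Phi(T(z))=A\Phi(v)+(1-A)\xi$ for some $\xi\in[0,1]$. The function $\phi\circ\Phi^{-1}$ is concave and nonnegative, so $\phi(T(z))\ge A\phi(v)=p(z)$. Hence $T'=p/\phi(T)\in(0,1]$.

(b) Apply (a) to $\psi$. The optimal tests are half-lines, so
$$\mathsf E_{e^\varepsilon}(Q\|P)=\sup_z\,[\Phi(z)-e^\varepsilon\Phi(T(z))],\qquad\mathsf E_{e^\varepsilon}(P\|Q)=\sup_{z'}\,[\Phi(-T(z'))-e^\varepsilon\Phi(-z')].$$
Fix $z$. If $z+T(z)\le0$, take $z'=-T(z)\ge z$. Then $T(z')\le T(z)+z'-z=-z$, so the second bracket is at least the first. Otherwise take $z'=z$. The second bracket minus the first is then $(e^\varepsilon-1)(\Phi(z)+\Phi(T(z))-1)\ge0$. ∎

## Appendix B. Proof of Proposition 4

(a) We have $p'(z)=(f'(z)-z)p(z)$. Integration by parts gives
$$\mathbb Ef'(X)=m,\qquad\mathbb E[f'(X)(X-m)]=\kappa.$$
Since $f'$ is nonnegative, nondecreasing and not identically zero, $m>0$ and $\kappa\ge0$. Now take expectations in $f(z)\ge f(X)+f'(X)(z-X)$.

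(b) Let $h$ be the differential entropy of $X$ minus that of $Z$. From $I=\mathbb E\log(p/\phi)(X)$ we get
$$w^2=m^2+\kappa-2h.$$
Lemma 2(a) gives $p\le\phi(T)$, and $T(X)$ is standard normal, so $h\ge0$. The Gaussian maximizes entropy at a given variance, so $2h\le\log(1+\kappa)$. This proves $m^2\le w^2\le m^2+\kappa$ and $\kappa-\log(1+\kappa)\le w^2$. The left side of the last inequality increases in $\kappa$. At $\kappa=w^2+\sqrt2w$ it is at least $w^2$, because $1+\sqrt2w+w^2\le e^{\sqrt2w}$. Hence $\kappa\le w^2+\sqrt2w$.

(c) For $\beta>0$ and $y\in\mathbb R$, consider the smooth function
$$\Psi(\beta,y)=\beta^{-1}\log\mathbb Ee^{\beta f(y+Z)}.$$
We have $\Psi(1,y)=\log\mathbb Ee^{yX}-y^2/2$. At the point $(1,0)$, therefore,
$$\Psi_\beta=I,\qquad\Psi_{\beta\beta}=V-2I=2I\theta,\qquad\Psi_y=m,\qquad\Psi_{yy}=\kappa.$$
We bound the mixed derivative from both sides.

*Upper bound.* Let $B$ be a Brownian motion. The Boué–Dupuis–Borell formula [21] states that, for measurable $G$ bounded below,
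$$\log\mathbb Ee^{G(B_1)}=\sup_u\mathbb E\Big[G\Big(B_1+\int_0^1u\Big)-\frac12\int_0^1u^2\Big],$$
where $u$ ranges over adapted drifts of finite energy. If $f$ is bounded below, the substitution $u=\beta v$ gives
$$\Psi(\beta,y)=\sup_v\mathbb E\Big[f\Big(y+B_1+\beta\int_0^1v\Big)-\frac\beta2\int_0^1v^2\Big].$$
Thus $\Psi$ is jointly convex. For general $f$, apply this to $\max(f,-N)$ and let $N\to\infty$. The Hessian at $(1,0)$ is positive semidefinite, so $\theta\ge0$ and
$$\Psi_{\beta y}^2\le2I\theta\kappa. \tag{9}$$

*Lower bound.* For $0\le u<1$, let $U_u(z)=\mathbb Ee^{f(z+\sqrt{1-u}\,Z)}$. It is log-convex, and $U_u'>0$. The process $U_u(y+B_u)$ is a martingale. Itô's formula for $U\log U$ gives
$$U_0(y)\,\Psi_\beta(1,y)=\frac12\int_0^1\mathbb E\,\frac{(U_u')^2}{U_u}(y+B_u)\,du.$$
Also, $U_0(y)\Psi_y(1,y)=U_0'(y)=\mathbb EU_u'(y+B_u)$ for each $u$. Dividing,
$$\frac{\Psi_\beta(1,y)}{\Psi_y(1,y)}=\frac12\int_0^1\!\!\int(\log U_u)'\,d\pi_{u,y}\,du,$$
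where $\pi_{u,y}$ is the probability measure with density proportional to $U_u'(z)e^{-(z-y)^2/(2u)}$. These measures increase in likelihood-ratio order with $y$, and $(\log U_u)'$ is nondecreasing. So the ratio on the left is nondecreasing in $y$. Differentiating at $y=0$ gives
$$m\,\Psi_{\beta y}\ge I\kappa. \tag{10}$$

Together, (9) and (10) give $I^2\kappa^2\le2I\theta\kappa m^2$. Since $w^2=2I$, this is (c). ∎

## Appendix C. Proof of Theorem 5

Equation (5) says that $y_0=w^2/2-w\gamma$. Define
$$B(k)=\mathbb E\big(e^{(kZ-k^2/2+K)/\alpha}-e^\varepsilon\big)^+,\qquad J(u)=\mathbb E\,q(s(Z+u)).$$
For a line $\ell$ of slope $k$, a Gaussian change of measure gives
$$\mathbb E\big(e^{(\ell(Z)+K)/\alpha}-e^\varepsilon\big)^+=e^{K-t\varepsilon}\;\mathbb Ee^{\ell(Z)}\;\mathbb E\,q\Big(\frac{\ell(Z+k)-y_0}\alpha\Big). \tag{11}$$
In particular, $B(w)=e^{K-t\varepsilon}J(\gamma)$. We compare both $\delta$ and $\delta_{\rm SP}$ with $B(w)$.

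**Step 1: preliminary bounds.** By Appendix B, $K(t)/(t+1)$ is convex in $t$. It vanishes at $0$ and has derivative $I/\alpha^2$. Hence $K\le\tau I$, that is, $w\ge k_0:=\sqrt{2K/\tau}$. Since $y_0\ge-K$,
$$x=y_0/w+(\tau-\tfrac12)w\ge-s/2.$$
It follows that
$$\gamma=ts-x<w,\qquad w=H'(x)+s>H'(0)=\sqrt{2/\pi}. \tag{12}$$

Let $\bar v$ be the mean of the density on $v>0$ proportional to $q(sv)\phi(v-\gamma)$, or equivalently to $(1-e^{-sv})\phi(v+x)$. We claim that
$$0\le\bar v-\gamma\le1. \tag{13}$$
Let $N$ be $Z-x$ conditioned on $Z>x$, so that $\mathbb EN=\gamma$ and $\operatorname{Var}N\le1$. The function $1-e^{-sv}$ increases, and $(1-e^{-sv})/v$ decreases. Therefore
$$\gamma\le\bar v\le\mathbb EN^2/\mathbb EN=\gamma+\operatorname{Var}N/\gamma.$$
Log-concavity gives $\mathbb P[N>u+v]\le\mathbb P[N>u]\,\mathbb P[N>v]$. Integrating over $u,v>0$ gives $\operatorname{Var}N\le\gamma^2$. So $\operatorname{Var}N/\gamma\le\sqrt{\operatorname{Var}N}\le1$, proving (13).

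**Step 2: $\delta\le B(w)$.** Since $\inf\psi<0\le\varepsilon$, there is a unique $z_0$ with $f(z_0)=y_0$. Choose the line $\ell$ through $(z_0,y_0)$ whose slope $k>0$ satisfies
$$\int_{z_0}^\infty e^{\ell/\alpha}\phi=\int_{z_0}^\infty e^{f/\alpha}\phi.$$
Then $\delta(\varepsilon)=\mathbb E(e^{(\ell(Z)+K)/\alpha}-e^\varepsilon)^+$. Necessarily $k\ge f'(z_0+)$, so $\ell\le f$ to the left of $z_0$. By convexity there is $z_1\ge z_0$ with $f\le\ell$ on $[z_0,z_1]$ and $f\ge\ell$ beyond $z_1$. On $[z_0,\infty)$, convexity of $u\mapsto u^\alpha$ therefore gives
$$e^f-e^\ell\ge\alpha e^{\tau\ell}(e^{f/\alpha}-e^{\ell/\alpha})\ge\alpha e^{\tau\ell(z_1)}(e^{f/\alpha}-e^{\ell/\alpha}).$$
Integrating shows that $\mathbb Ee^{\ell(Z)}\le1$. Thus $\ell(z)\le kz-k^2/2$, and $\delta\le B(k)$.

We also have $\mathbb Ee^{(\ell(Z)+K)/\alpha}\le\mathbb Ee^{\psi(Z)}=1$. So $\delta$ is at most the privacy curve of $(\mathcal N(k/\alpha,1),\mathcal N(0,1))$. That curve increases with $k$ and equals $B(k_0)$ at $k=k_0$. In all cases, then, $\delta\le\sup_{k\ge k_0}B(k)$.

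Differentiation shows that $B'(k)$ has the sign of
$$H'(x_k)-\tau k,\qquad x_k=y_0/k+(\tau-\tfrac12)k.$$
For $k\ge k_0$ we have $dx_k/dk\le\tau/2+\tau-\frac12<\tau$. Since $0<H''<1$, the displayed expression is strictly decreasing there. It vanishes at $k=w$, because $x_w=x$. Hence the supremum is $B(w)$.

**Step 3: the lower bound.** Apply (11) to the line $\ell(z)=I-\kappa+m(z-m)$ of Proposition 4(a). It satisfies $\mathbb Ee^{\ell(Z)}=e^{(w^2-m^2)/2-\kappa}\ge e^{-\kappa}$. Concavity of $1-e^{-v}$ gives $q(av)\ge a\,q(v)$ for $0<a\le1$. Thus
$$\delta\ge e^{K-t\varepsilon-\kappa}\,\mathbb E\,q\Big(\frac{mZ+w\gamma-\kappa}\alpha\Big)\ge e^{K-t\varepsilon-\kappa}\,\frac mw\,J(\gamma-\Delta),\qquad\Delta=\frac{\kappa-(w-m)\gamma}m.$$
By (12) and Proposition 4(b), $0\le(w-m)\gamma\le w^2-m^2\le\kappa$. So $0\le\Delta\le\kappa/m$. Write $\phi(v-\gamma+\Delta)=\phi(v-\gamma)e^{-\Delta(v-\gamma)-\Delta^2/2}$. Jensen's inequality and (13) then give $J(\gamma-\Delta)\ge J(\gamma)e^{-\Delta-\Delta^2/2}$. Also, $\log(w/m)\le\kappa/(2m^2)$. By Proposition 4(b) and (c),
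$$\log\frac{B(w)}\delta\le\kappa+\frac\kappa{2m^2}+\frac\kappa m+\frac{\kappa^2}{2m^2}\le\theta\left(4+\frac2{w^2}+\frac4w+2+\frac{2\sqrt2}w\right). \tag{14}$$
By (12), this is at most $18\theta$.

**Step 4: comparison with the SPA.** Put $\rho=\sqrt{1+\theta}$, so that $\delta_{\rm SP}=e^{K-t\varepsilon}\,\mathbb E\,q(s(\gamma+\rho Z))$. The density of $\mathcal N(\gamma,\rho^2)$ is at least $1/\rho$ times that of $\mathcal N(\gamma,1)$. Hence $\delta_{\rm SP}\ge B(w)/\rho$, and Step 2 gives the upper bound of the theorem.

Next, $J$ is log-concave, as a convolution of log-concave functions, and $(\log J)'(\gamma)=\bar v-\gamma\ge0$. Using $q(\rho v)\le\rho\,q(v)$,
$$\delta_{\rm SP}\le\rho\,e^{K-t\varepsilon}J(\gamma/\rho)\le\rho\,B(w)\le e^{\theta/2}B(w).$$
With (14), this gives the lower bound. ∎

## Appendix D. Proof of Theorem 7

Let $G_n(\xi)=w\,g(I+w\xi)$ be the density of $(f(X)-I-\mathcal E)/w$ for the $n$th pair. Its second moment tends to $1+\theta_*$, and $w\ge ts\to\infty$. By Lemma 3, $|G_n'|\le4$ on $[-w/4,\infty)$, and $G_n\le\phi(0)+o(1)$ on compact sets. Since $|y_0-I|/w\le2/(ts)$, equation (4) gives
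$$\delta=\frac{e^{K-t\varepsilon}}{tw}\big(G_n(0)+o(1)\big). \tag{15}$$
The function $v\mapsto tw\,q(sv)$ is the density of $\mathcal E/(ts)+\mathcal E'/w$, which tends to $0$ in probability. So $\delta_{\rm SP}\sim e^{K-t\varepsilon}\phi(0)/(tw\sqrt{1+\theta_*})$, and
$$\delta/\delta_{\rm SP}=\sqrt{1+\theta_*}\;G_n(0)/\phi(0)+o(1).$$
Every subsequence has a further subsequence along which $G_n$ converges locally uniformly. The limit is a probability density $G\le\phi(0)$ with second moment at most $1+\theta_*$. This gives the upper endpoint in (a). Under the hypothesis of (b), $G$ must be the $\mathcal N(0,1+\theta_*)$ density, which proves (b).

**The shape of $G$.** Suppose $G(\xi_0)>0$. Apply Lemma 3 at $y=I+w\xi_0$. We have $G_n(\xi_0)\le(w/z)\phi(0)e^{y-z^2/2}$ and $z\ge\sqrt{2y}\sim w$. Hence $z^2-2y=O(1)$, and so $z\sim w$ and $k-z=O(1)$. Pass to a subsequence with $k-z\to c$. The tangent line at $z$ gives
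$$G_n(\xi_0+u)\ge G_n(\xi_0)\,e^{wu}\,\frac{\bar\Phi(z+wu/k)}{\bar\Phi(z)}\longrightarrow G(\xi_0)\,e^{cu-u^2/2}.$$
Thus $G$ is positive everywhere, and $\log G+\xi^2/2$ has a supporting line at every point. It is therefore convex.

**The lower endpoint.** Sums of log-convex functions are log-convex. We may therefore replace $G$ by $(G(\xi)+G(-\xi))/2$, which preserves $G(0)$ and the second moment. Choose $a\ge0$ such that $G_a(\xi)=G(0)e^{a|\xi|-\xi^2/2}$ has mass $1$. This means $G(0)/\phi(0)=e^{-a^2/2}/(2\Phi(a))$.

On $[0,\infty)$, the function $\log(G/G_a)$ is convex and vanishes at $0$, and the two densities have equal mass. So $G-G_a$ is first nonpositive and then nonnegative. It follows that
$$1+\theta_*\ge\int\xi^2G\ge\int\xi^2G_a=1+a^2+a\phi(a)/\Phi(a).$$
The right side increases in $a$, while $e^{-a^2/2}/(2\Phi(a))$ decreases. Hence $G(0)/\phi(0)\ge\Gamma(\theta_*)$.

**Attainment.** Let $G$ be a symmetric density such that $h=\log(G/\phi)$ is convex and Lipschitz. For large $W$, the function
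$$f_W(z)=Wz-W^2/2+h(z-W) \tag{16}$$
is admissible, and $X-W$ has density $G$. Take $t=1$ and $\psi=(f_W+K)/2$, where $K=-2\log\mathbb Ee^{f_W(Z)/2}$. This defines a convex Gaussian pair with $K(1)=K$. Define $\varepsilon$ by (5).

As $W\to\infty$, we have $I=W^2/2+O(1)$ and $w\sim W$. Moreover, $(f_W(X)-I)/w$ converges to $G$ in law and in all moments. Taking $G\propto e^{a|\xi|-\xi^2/2}$ attains the lower endpoint. For the upper endpoint, take
$$G(\xi)=\Big(1-\frac{\theta_*}{M^2}\Big)\phi(\xi)+\frac{\theta_*}{2M^2}\big(\phi(\xi-M)+\phi(\xi+M)\big)$$
and let $M\to\infty$ along a diagonal sequence. ∎

## Appendix E. Proof of Theorem 8

The window $\chi$ is the characteristic function of the density $\frac3{8\pi}\big(\frac{\sin(v/4)}{v/4}\big)^4$, which has variance $12$. Let $Y$ be $\alpha b$ times a variable with this density. The density of $Y$ at $v$ is at most $6\alpha b/(\pi v^2)$.

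Fix $y\ge1$. On $\{|Y|\le y/2\}$, Lemma 3 gives $|g(y-Y)-g(y)|\le2|Y|/y$. On the complementary event, $g(y)\le1\le2|Y|/y$. The contribution of $g(y-Y)$ on that event is at most $24\alpha b/(\pi y^2)$, because $\int g=1$. Therefore
$$|\mathbb Eg(y-Y)-g(y)|\le\Big(2\sqrt{12}+\frac{24}\pi\Big)\frac{\alpha b}y\le\frac{15\alpha b}y.$$
Fourier inversion gives
$$\mathbb Eg(y-Y)=\frac1{2\pi}\int_{-1/b}^{1/b}\frac{\chi(b\omega)\,e^{i\omega(I-y)/\alpha}}{\alpha+i\omega}\;\mathbb Ee^{i\omega(\tilde L-K')}\,d\omega.$$
Let $\hat g(y)$ be the result of replacing the last expectation by its Taylor polynomial of degree $r-1$. The Taylor remainder is at most $|\omega|^r\mu_r/r!$. Using $r!\ge(r/e)^r$,
$$|\hat g(y)-\mathbb Eg(y-Y)|\le\frac{(e/6)^r}{\pi\alpha b(r+1)}\le\frac{2^{-r}}{\alpha br}.$$
Substituting $\hat g$ for $g$ in (4) gives exactly (6). This proves (7).

Now let $t$ be a saddle point with $ts\ge2$. Then $w>2$ and $\gamma\le\frac12$, so $y_0\ge w^2/4\ge1$. We have $\alpha b=6\sqrt{1+\theta}\,w\nu_r/r$ and $\nu_r\ge1$. Hence the right side of (7) is at most
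$$361\sqrt{1+\theta}\;\frac{\nu_r}r\cdot\frac{e^{K-t\varepsilon}}{tw}.$$
The density $tw\,q(sv)$ has mean $1/(ts)+1/w\le1$, so it gives mass at least $\frac12$ to $[0,2]$. Thus $J(\gamma)\ge\phi(2)/(2tw)$. By (14), $\delta\ge e^{-18\theta}e^{K-t\varepsilon}\phi(2)/(2tw)$, and (8) follows. ∎

## Appendix F. Proof of Theorem 9

We hide a perturbation with vanishing moments under a corner of $\log G$. Moment matching against a corner is a familiar device in functional estimation [22]. Here the perturbation must also preserve convexity. The constants $c,C$ are absolute, and $N=4r$.

**A sequence with vanishing moments.** Fix a smooth $\zeta:[0,1]\to[0,1]$ that is $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Define real numbers $a_j$ by
$$A(\omega)=\sum_{l=0}^N\zeta(l/N)\binom Nl\sin^{2l}(\omega/2)\cos^{2N-2l}(\omega/2)=\sum_{|j|\le N}a_je^{ij\omega}.$$
The function $A$ vanishes to order greater than $r$ at $0$, so $\sum_ja_jj^l=0$ for $0\le l\le r$. Its mean $a_0$ is positive and has a positive limit as $N\to\infty$, so $a_0\ge c$.

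The derivatives of a Bernstein polynomial of $\zeta$ are bounded by those of $\zeta$. This gives $|a_j|\le C(1+|j|)^{-6}$. Also $|A(\omega+iv)|\le\cosh^Nv\le e^{Nv^2/2}$, and shifting the contour gives $|a_j|\le e^{-j^2/(2N)}$. Taking the geometric mean,
$$|a_j|\le C(1+|j|)^{-3}e^{-j^2/(4N)}.$$

**Two densities.** Fix a smooth $\Pi\ge0$ supported in $[-\frac12,\frac12]$ with $\Pi(0)=1$. For a small constant $\eta>0$, put
$$\Delta(\xi)=\eta N^{-1/2}\sum_ja_j\,\Pi(\sqrt N\xi-j).$$
Its moments of orders $0,\dots,r$ vanish, and $\Delta(0)\ge c\eta/\sqrt N$. It is supported in $[-M+1,M-1]$, where $M=\sqrt N+2$. For $l=0,1,2$,
$$|\Delta^{(l)}(\xi)|\le C\eta N^{(l-1)/2}(1+N\xi^2)^{-3/2}e^{-\xi^2/5}.$$

Let $G=e^h\phi$ be the probability density with $h(\xi)=\sqrt{\xi^2+1/N}+3\xi^2/8+\text{const}$ on $[-M-1,M+1]$, where $h$ is continued outside by its tangent lines. The normalizing constant is bounded, and $G\le Ce^{|\xi|-\xi^2/8}$ everywhere. On the interval,
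$$(\log G)''=-\tfrac14+\Omega,\qquad\Omega(\xi)=\sqrt N(1+N\xi^2)^{-3/2}.$$
The ratio $R=\Delta/G$ satisfies $|R|,|R'|\le C\eta$ and $|R''|\le C\eta(1+\Omega)$. So for a small absolute $\eta$, we have $G+\Delta>0$ and
$$(\log(G+\Delta))''\ge-\tfrac12\quad\text{on }(-M-1,M+1). \tag{17}$$

**Two pairs.** The first pair is built from $G$ by (16), with $t=1$. Let $G_W(\xi)=w\,g(I+w\xi)$. If $f_W(W+u)=I+w\xi$, then $G_W(\xi)=G(u)\,w/H'(W+u)$. As $W\to\infty$, the map $u\mapsto\xi$ tends to the identity and $w/H'(W+u)\to1$, both with two derivatives, on compact subsets of $(-M-1,M+1)$. Hence $G_W\to G$ in the same sense. Define
$$\tilde G_W=G_W+\Delta+\lambda_W\,\Pi^{(r+1)}(\cdot+M),$$
with $\lambda_W$ chosen so that $\int e^{-w\xi/2}(\tilde G_W-G_W)\,d\xi=0$. Integration by parts gives $\int e^{-w\xi/2}\Pi^{(r+1)}(\xi+M)\,d\xi\ge ce^{w(M-1/2)/2}$. The integral against $\Delta$ is $O(e^{w(M-1)/2})$. Thus $\lambda_W\to0$.

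Define $\tilde g$ by $\tilde G_W(\xi)=w\tilde g(I+w\xi)$, and define $\tilde z$ by $H(\tilde z(y))=y-\log\tilde g(y)$. Outside the window $|\xi|\le M+\frac12$, we have $\tilde z=f_W^{-1}$, and the pieces join smoothly. Inside it, $\tilde z\sim w$. Differentiate twice in $y$, and use $H'(z)\sim z$ and $H''(z)\to1$ as $z\to\infty$. Uniformly on the window,
$$H'(\tilde z)\,\tilde z'\to1,\qquad w^2H'(\tilde z)\,\tilde z''\to-(\log(G+\Delta))''-1\le-\tfrac12,$$
by (17). So for large $W$, $\tilde z$ is increasing and concave. Its inverse $\tilde f$ is admissible, because $\mathbb Ee^{\tilde f(Z)}=\int\tilde g=1$.

The choice of $\lambda_W$ gives $\mathbb Ee^{\tilde f(Z)/2}=\frac12\int e^{-y/2}\tilde g=\mathbb Ee^{f_W(Z)/2}$. Hence $(\tilde f+K)/2$ defines a second pair with the same $K(1)$. The first $r$ moments of $\tilde g$ and $g$ agree, so $K'(1),\dots,K^{(r)}(1)$ agree too. Equation (5) therefore gives the same $\varepsilon$ for both pairs.

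As $W\to\infty$, we have $ts\to\infty$ and $\varepsilon\to\infty$. The limits of $\theta$ and $\nu_r$ are determined by $G$, and are at most $C$ and $C\sqrt r$. Since $K-\varepsilon\le K-K'+1\le1$, equation (15) shows that both values of $\delta$ tend to $0$. It also shows that their ratio tends to $1+\Delta(0)/G(0)\ge1+c/\sqrt r$. ∎

## Appendix G. Proof of Proposition 10

(a) Both $I$ and $V$ add under products, so $\theta=\sum_jI_j\theta_j/\sum_jI_j$.

(b) By (a), it suffices to treat one step. Let $\Lambda(\beta)=\log\mathbb E_Qe^{\beta F}$. Then $I=\int_0^\alpha\beta\Lambda''(\beta)\,d\beta$, so $s^2$ is an average of $\Lambda''$ over $[0,\alpha]$.

Here $e^F=1+\lambda Y$ with $Y=e^{Z/\sigma-1/(2\sigma^2)}-1$. For $\lambda\le\frac12$ we have $|F|\le2\lambda|Y|$, and so $\Lambda''(0)\sim\lambda^2\mathbb EY^2$ as $\lambda\to0$. Choose $p>1$ with $pc_0<2$, and let $k=\lceil p\alpha\rceil$. Then
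$$\mathbb E_Qe^{kF}=\sum_j\binom kj(1-\lambda)^{k-j}\lambda^je^{j(j-1)/(2\sigma^2)}\le\big(1+\lambda^{1-pc_0/2}\big)^k=O(1).$$
For $0\le\beta\le\alpha$, Hölder's inequality now gives $\mathbb E_Q|F|^3e^{\beta F}=O(\lambda^3)$. Also $\mathbb E_Qe^{\beta F}\ge(1-\lambda)^\alpha\ge\frac12$ for small $\lambda$. Thus $\Lambda'''=O(\lambda^3)$ on $[0,\alpha]$, and $\Lambda''=\Lambda''(0)(1+O(\alpha\lambda))$ there. The claim follows from $1+\theta=\Lambda''(\alpha)/s^2$.

(c) Put $a=\|A\|$, and let $Z',Z''$ be independent standard Gaussian vectors. The negative log-density of $aS_i+Z_i'$ has second derivative $1-a^2\operatorname{Var}(S_i\mid aS_i+Z_i')\ge1-a^2/4$. The law $P$ is the image of $(aS+Z',Z'')$ under the matrix $[A/a,\ (I_d-AA^{\mathsf T}/a^2)^{1/2}]$, whose rows are orthonormal. Marginals preserve strong log-concavity [23], so $\nabla^2F\preceq(a^2/4)I_d$. Therefore the function $f=\alpha F-K$ on $\mathbb R^d$ satisfies
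$$0\preceq\nabla^2f\preceq\eta I_d,\qquad\eta=\alpha a^2/4\le\tfrac12.$$

Let $(X_u)_{0\le u\le1}$ be Brownian motion reweighted by $e^{f(X_1)}$. Its drift is $v_u=\mathbb E[\nabla f(X_1)\mid X_u]$, and Föllmer's entropy formula [21] gives $w^2=\mathbb E\int_0^1|v_u|^2du$. The gradient of $z\mapsto\mathbb E[f(X_1)\mid X_u=z]$ at $X_u$ is $v_u+c_u$, where $c_u=\operatorname{Cov}(f(X_1),\nabla f(X_1)\mid X_u)$. By the Itô isometry,
$$V=\mathbb E\int_0^1|v_u+c_u|^2\,du.$$
Given $X_u$, the law of $X_1$ is strongly log-concave, with Poincaré constant at most $(1-u)/(1-\eta)\le2(1-u)$ [23]. Apply the Poincaré inequality to the directional derivatives of $f$, and then Cauchy–Schwarz. This gives
$$|c_u|^2\le2(1-u)\,\eta^2\operatorname{Var}(f(X_1)\mid X_u).$$
Hence $\mathbb E\int_0^1|c_u|^2du\le\eta^2V$, and $\sqrt V\le w+\eta\sqrt V$. Finally, $\theta\le(1-\eta)^{-2}-1\le6\eta$. ∎
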